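# Generic uniqueness and nonexistence results for self-dual equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium problem coincides with its Minty dual when its bifunction is skew-symmetric. We ask whether a given problem can be put in this form, with a bifunction that is semistrictly quasiconvex in its second argument, and how much freedom there is in doing so.

We first consider the minimization of a Baire-generic nonnegative, coercive, continuous quasiconvex function $h$ on a separable Banach space of dimension at least two. We prove that every separately continuous formulation of this kind has the sign of $h(y)-h(x)$, so that convexity forces transitivity. We then construct, for every $k\ge2$ and $n\ge2$, a smooth strictly pseudomonotone variational inequality in $\mathbb R^n$ which has no cycle of length at most $k$ and no formulation of this kind. Both results come from one lemma, which propagates comparisons along the boundary of a polygon.

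## 1 Introduction

Let $\Omega$ be an open convex subset of a real Banach space $X$ and let $f:\Omega\times\Omega\to\mathbb R$. To each convex set $K\subset\Omega$ correspond an equilibrium problem and its dual, or Minty, problem:

$$(EP)\qquad \text{find } x\in K \text{ with } f(x,y)\ge0 \text{ for all } y\in K,$$

$$(CFP)\qquad \text{find } x\in K \text{ with } f(y,x)\le0 \text{ for all } y\in K.$$

The second is the equilibrium problem of the bifunction $\hat f(x,y)=-f(y,x)$.

Aussel, Cotrina and Iusem [4] study this pair, also with a moving set $K$, when $f(x,\cdot)$ is semistrictly quasiconvex. They show that the passage from (CFP) to (EP) can be tested on segments. They also give conditions under which a quasimonotone equilibrium problem can be replaced by a variational inequality with the same solutions. Their convexity assumption concerns $f$ and not $\hat f$. Since the data may be replaced, the following question arises.

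*Can one choose the bifunction so that $f$ and $\hat f$ both satisfy this assumption, for instance with $f=\hat f$? If so, to what extent do the solution sets determine it?*

We call such an $f$ a saddle bifunction. Two large classes of problems have skew-symmetric saddle formulations. For the minimization of a semistrictly quasiconvex function $h$ one takes $h(y)-h(x)$. For maximal monotone operators one has the representation theorem of Krauss [12]. Moreover, for a continuous pseudomonotone bifunction on a compact set, the inequality $f\le\hat f$ can always be arranged (Proposition 2.1). Finally, a smooth strongly convex program has many skew-symmetric formulations with different signs (Remark 4.1). One might therefore expect saddle formulations to be flexible, and to exist at least for operators that are close to gradients and have no short cycles.

Both expectations fail.

- In a separable Banach space of dimension at least two, take a generic nonnegative continuous quasiconvex function $h$ with bounded sublevel sets. Then every saddle formulation of the minimization of $h$ satisfies $f(x,y)>0>f(y,x)$ whenever $h(x)<h(y)$ (Theorem 4.1).
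- Let $k\geq 2$, and let $h$ be smooth with positive definite Hessian on an open convex subset of $\mathbb R^n$. A uniformly small smooth change of $\nabla h$ in a small ball gives an operator with no cycle of length at most $k$ and no saddle formulation. The ball may be centred anywhere if $n\ge3$, and at a minimizer of $h$ if $n=2$ (Theorem 4.2).

The closest earlier work belongs to consumer theory, where skew-symmetric bifunctions describe the nontransitive consumer of Shafer [15]. Kihlstrom, Mas-Colell and Sonnenschein [10] conjectured that the weak axiom of revealed preference, which excludes cycles of length two, characterizes the demand of such a consumer. Positive results with modified hypotheses or conclusions can be found in [3, 8, 11, 14]. For finitely many observations see [9] and [2]. The latter paper shows that the weak axiom is compatible with empty demand and with nonconvex preferences, and it removes the first defect by excluding cycles up to a given length.

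Corollary 4.1 shows that, with three or more goods, no such bound guarantees a complete strictly convex preference, even for a smooth demand defined at all positive prices. That a bound on cycle length does not guarantee a *transitive* preference is classical [16]. Likewise, the recoverability theorem of Mas-Colell [13] gives uniqueness among transitive preferences, whereas in Theorem 4.1 transitivity is a conclusion. We know of no earlier uniqueness result of this type.

Section 2 fixes the notation and isolates two rules obeyed by every saddle bifunction. Section 3 shows that these rules can carry a comparison along an arbitrary convex arc. The main theorems are proved in Section 4.

## 2 Preliminaries

We write $EP(f,K)$ for the solution set of (EP). For $T:\Omega\to X^*$, the variational inequality of $T$ on $K$ is the equilibrium problem of $f_T(x,y)=\langle T(x),y-x\rangle$.

A *cycle of length $m$* of $T$ consists of points $x_1,\dots,x_m$, not all equal, such that
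$$\langle T(x_i),x_{i+1}-x_i\rangle\ge0\quad(i=1,\dots,m),\qquad x_{m+1}=x_1.$$
Thus $T$ is strictly pseudomonotone exactly when it has no cycle of length two.

A function $g$ is *semistrictly quasiconvex* if it is quasiconvex and $g(w)<g(z)$ implies $g<g(z)$ on $[w,z[$. Such a function satisfies
$$u\in\,]w,z[\ \text{ and }\ g(w)<g(u)\quad\Longrightarrow\quad g(u)<g(z).\tag{1}$$
Indeed, quasiconvexity gives $g(z)\ge g(u)>g(w)$, and then the definition applies. As in [4], we consider the assumptions

- $(H_1)$ $f$ vanishes on the diagonal;
- $(H_2)$ each $f(x,\cdot)$ is semistrictly quasiconvex;
- $(H_3)$ each $f(x,\cdot)$ is lower semicontinuous.

**Definition 2.1.** *A bifunction $f$ is a* saddle bifunction *if $f$ and $\hat f$ satisfy $(H_1)$ and $(H_2)$. It is a* saddle formulation *of a minimization problem, or of a variational inequality, if in addition, for every segment $K\subset\Omega$, each point of $EP(f,K)$ solves that problem on $K$.*

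We require only an inclusion, and only on segments. Our results therefore cover every saddle bifunction with the same solutions as the given problem on all convex sets, or with the same quasi-equilibria for all convex-valued constraint maps.

The following elementary fact shows that monotonicity, unlike skew-symmetry, costs nothing under $(H_1)$–$(H_3)$ in the continuous compact case.

**Proposition 2.1.** *Let $C$ be compact and let $f:C\times C\to\mathbb R$ be continuous and pseudomonotone, that is, $f(x,y)\ge0\Rightarrow f(y,x)\le0$. Then there is a continuous strictly increasing $\varphi$ with $\varphi(0)=0$ such that $\varphi(f(x,y))+\varphi(f(y,x))\le0$ on $C\times C$.*

*Proof.* If $f(x,y)>0$ then $f(y,x)<0$. By compactness, the nondecreasing function
$$m(s)=\min\big\{1,\ \inf\{-f(y,x):f(x,y)\ge s\}\big\}$$
is positive for $s>0$. Put $\varphi(s)=s$ for $s\le0$ and $\varphi(s)=\int_0^se^{-t}m(t)\,dt$ for $s>0$. If $s=f(x,y)>0$, then $\varphi(s)\le m(s)\le-\varphi(f(y,x))$. If $f(x,y)$ and $f(y,x)$ are both nonpositive, there is nothing to prove. □

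Our main arguments use only the signs of a bifunction.

**Definition 2.2.** *A relation $\succ$ on a convex set is* saturated *if it obeys the rules*

- $(R_1)$ *if $a\succ y$, $a'\succ y$ and $x\in[a,a']$, then $x\succ y$;*
- $(R_2)$ *if $b\succ x$, $x\succ y'$ and $y'\in[b,y]$, then $x\succ y$.*

Every set of pairs *generates* a smallest saturated relation. Each pair of that relation is obtained from finitely many generators by finitely many applications of the rules.

**Lemma 2.1.** *Let $f$ be a saddle bifunction on $\Omega$, and write $x\succ_fy$ when $f(x,y)>0>f(y,x)$.*

*i) The relation $\succ_f$ is asymmetric and saturated.*

*ii) If $f$ formulates the minimization of a continuous function $h$, then $a\succ_fy$ whenever $a\in\,]p,y[$ for some $p\in\Omega$ with $h(p)<h(a)$.*

*iii) If $f$ formulates the variational inequality of a continuous map $T$, then $a\succ_fy$ whenever $\langle T(a),y-a\rangle>0$.*

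*Proof.* i) Asymmetry is clear. Rule $(R_1)$ follows from the quasiconcavity of $f(\cdot,y)$ and the quasiconvexity of $f(y,\cdot)$. In $(R_2)$ we have $f(x,b)<0<f(x,y')$, so $f(x,y)>0$ by quasiconvexity. We also have $f(b,x)>0>f(y',x)$, so $f(y,x)<0$ by quasiconcavity.

ii) and iii) In case iii), choose any $p\in\Omega$ with $a\in\,]p,y[$. In both cases $a$ does not solve the given problem on $[p,a]$. By continuity, some $u\in\,]p,a[$ does not solve it on $[p,u]$. Hence, for $e\in\{u,a\}$, there is $w\in[p,e[$ with $f(e,w)<0=f(e,e)$. By (1), $f(a,y)>0$ and $f(u,a)>0$. The latter inequality reads $\hat f(a,u)<\hat f(a,a)$. Applying (1) to $\hat f(a,\cdot)$ gives $\hat f(a,y)>0$, that is, $f(y,a)<0$. □

## 3 Forced comparisons

### 3.1 Propagation along a convex arc

In this subsection $E$ is a Euclidean plane and $D\subset E$ is bounded, open and convex.

**Definition 3.1.** *A* flag *is a pair $(z,p)$ formed by a base point $z\in D$ and a unit vector $p$. A finite sequence $F=((z_1,p_1),\dots,(z_M,p_M))$ of flags is* stacked on *a compact set $C$ if, for every $j$,*
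$$\langle p_j,w-z_j\rangle<0\qquad\text{for all }w\in C\cup\{z_1,\dots,z_{j-1}\}.$$
*We denote by $\succ_F$ the saturated relation on $D$ generated by the pairs $(z_j,y)$ with $\langle p_j,y-z_j\rangle>0$.*

The flags should be thought of as outer normals to successive sublevel sets of a function. A single flag compares its base point only with points beyond its own line. The next lemma shows that suitably stacked flags carry a comparison around any number of corners.

**Lemma 3.1.** *Let $C\subset D$ be a convex polygon with nonempty interior. Let $v_0,\dots,v_m$, $m\ge1$, be distinct consecutive vertices of $C$, listed in either direction. Let $\ell$ be the signed distance to the line $v_{m-1}v_m$, nonpositive on $C$.*

*For every $\varepsilon>0$ there are a sequence $F$ stacked on $C$, with base points within $\varepsilon$ of $\{v_0,\dots,v_m\}$, and a point $x\in D$ with $|x-v_0|<\varepsilon$, such that*
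$$x\succ_Fy\qquad\text{for all }y\in D\text{ with }\ell(y)\ge\varepsilon.$$

*Proof.* We argue by induction on $m$, for all polygons and all tolerances $\varepsilon$ at once. We may assume $\varepsilon$ small. For $m=1$, take $p=\nabla\ell$, $x=v_0+\frac\varepsilon2p$, and the single flag $(x,p)$.

Assume the statement for $m$ and consider vertices $v_0,\dots,v_{m+1}$. Place the origin in the interior of $C$, and let $d$ be the diameter of $D$. Let $\ell$ and $\ell^-$ be the signed distances to the lines $v_mv_{m+1}$ and $v_{m-1}v_m$.

We prolong the last edge backwards to the point
$$u=v_m+\eta(v_m-v_{m+1}).$$
For small $\eta>0$ we have $|u-v_m|<\varepsilon/2$, and $C'=\operatorname{conv}(C\cup\{u\})\subset D$ has the same vertices as $C$, except that $u$ replaces $v_m$. Write $v'_m=u$ and $v_i'=v_i$ for $i\ne m$. Note that $\ell(u)=0$ and $\ell^-(u)>0$. Let $\ell^0$ be the signed distance to the line $v_0'v_1'$, nonpositive on $C'$.

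Fix $s,\tau\in\,]0,1[$ with $sd<\ell^-(u)/2$ and $\tau d<\varepsilon/2$. Put $\sigma=\min\{\ell^-(u)/4,\ s\varepsilon/2\}$. For $b,y\in D$ and $y'=(1-s)b+sy$ we then have
$$|b-u|<\sigma\ \text{ and }\ \ell(y)\ge\varepsilon\quad\Longrightarrow\quad\ell^-(y')\ge\sigma\ \text{ and }\ \ell(y')\ge\sigma.\tag{2}$$
Indeed, $\ell^-(y')\ge\ell^-(u)-\sigma-sd$ and $\ell(y')\ge s\varepsilon-\sigma$.

We use the induction hypothesis three times, from the outside inwards. The dilation factors below are taken so close to $1$, and the tolerances so small, that the polygons lie in $D$ and all base points are within $\varepsilon$ of $\{v_0,\dots,v_{m+1}\}$. Replacing $C'$ by $tC'$, $t>1$, lowers the signed distance to each edge line by a positive constant, which tends to $0$ as $t\to1$.

First apply the hypothesis to $tC'$ and its vertices $tv_1',\dots,tv'_{m+1}$. Choose $t>1$ close to $1$, and then the tolerance. Since $\ell^0(tv_1')>0$, we obtain $F_3$ stacked on $tC'$ and $a\in D$ with
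$$\ell^0(a)>0,\qquad a\succ_{F_3}z\ \text{ whenever } z\in D,\ \ell(z)\ge\sigma.\tag{3}$$
Put $\kappa=\tau\ell^0(a)>0$.

Next apply it, in the reverse direction, to $t'C'$ and its vertices $t'v_m',\dots,t'v_0'$, with $t'\in\,]1,t[$ close to $1$. We obtain $F_2$ stacked on $t'C'$, with base points in $tC'$, and $b\in D$ with
$$|b-u|<\sigma,\qquad b\succ_{F_2}z\ \text{ whenever } z\in D,\ \ell^0(z)\ge\kappa/2.\tag{4}$$

Finally apply it to $C$ and $v_0,\dots,v_m$. We obtain $F_1$ stacked on $C$, with base points in $t'C'$, and $a'\in D$ with
$$|a'-v_0|<\tfrac12\min\{\kappa,\varepsilon\},\qquad a'\succ_{F_1}z\ \text{ whenever } z\in D,\ \ell^-(z)\ge\sigma.\tag{5}$$

Since $C\subset t'C'\subset tC'$, the location of the base points shows that the concatenation $F=(F_1,F_2,F_3)$ is stacked on $C$. Set $x=(1-\tau)a'+\tau a$. Then $|x-v_0|<\varepsilon$ and $\ell^0(x)\ge\kappa-\kappa/2$. Hence $b\succ_Fx$ by (4).

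Let $y\in D$ satisfy $\ell(y)\ge\varepsilon$, and put $y'=(1-s)b+sy$. By (2), (3) and (5), we have $a\succ_Fy'$ and $a'\succ_Fy'$. Rule $(R_1)$ gives $x\succ_Fy'$, and rule $(R_2)$ gives $x\succ_Fy$. □

**Proposition 3.1.** *Let $L\subset D$ be compact and convex, with $0$ in its interior. Let $\Gamma\subsetneq\partial L$ be a closed arc from $v$ to $w$, possibly a single point, and let $y_0=tw\in D$ with $t>1$.*

*For every sufficiently small $\varepsilon>0$ there are a sequence $F$ stacked on $L$, with base points within $\varepsilon$ of $\Gamma$, and a point $x\in D$ with $|x-v|<\varepsilon$, such that $x\succ_Fy$ for all $y\in D$ with $|y-y_0|<\varepsilon$.*

*Proof.* Let $L$ contain the disc of radius $r$ about $0$, and let $\varepsilon<r(t-1)/3$. For small $\delta>0$, take a convex polygon $C$ with $L\subset C\subset(1+\delta)L\subset D$ whose edges are shorter than $\delta$. One may inscribe it in a strictly convex body close to $(1+\delta/2)L$.

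Project $\Gamma$ radially onto $\partial C$. Let $v_0,\dots,v_m$ be the vertices of the edges that meet this projection, listed from $v$ towards $w$. For small $\delta$ they are distinct, they lie within $\varepsilon/2$ of $\Gamma$, and $|v_0-v|<\varepsilon/2$.

The last edge contains a point $\lambda w$ with $1\le\lambda\le1+\delta$. Its signed distance $\ell$ satisfies $\ell(0)\le-r$. Hence $\ell(y_0)\ge r(t/\lambda-1)\ge2\varepsilon$ for small $\delta$. Now apply Lemma 3.1 with tolerance $\varepsilon/2$. □

### 3.2 Realization of stacked flags

We next turn flags into normals of functions. The first step is to extend them from the plane to the whole space.

**Lemma 3.2.** *Let $S\subset X$ be closed and convex, with $0$ in its interior. Let $E\subset X$ be a two-dimensional subspace, equipped with a Euclidean structure, such that $L=S\cap E$ is compact. If $F$ is stacked on $L$, there are $\ell_1,\dots,\ell_M\in X^*$ and $s\in\,]0,1[$ such that $\ell_j|_E$ is a positive multiple of $\langle p_j,\cdot\rangle$ and*
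$$\ell_j(z_j)=1,\qquad\ell_j<s\ \text{ on }S\cup\{z_1,\dots,z_{j-1}\}.$$

*Proof.* Since $0\in L$, we have $\langle p_j,z_j\rangle>0$. Define $\ell_j=\langle p_j,\cdot\rangle/\langle p_j,z_j\rangle$ on $E$. There is $s'\in\,]0,1[$ such that $\ell_j\le s'$ on $L\cup\{z_1,\dots,z_{j-1}\}$ for every $j$. Thus $\ell_j$ is dominated on $E$ by $s'$ times the gauge of $S$. Extend it by the Hahn–Banach theorem and take $s\in\,]s',1[$. □

The following lemma is a localized version of Afriat's construction [1]; for the idea of smoothing that construction see [6].

**Lemma 3.3.** *Let $B\subset\mathbb R^n$ be an open ball about $0$, and let $g$ be $C^\infty$ near $\bar B$ with $\nabla^2g\ge\mu I$ on $\bar B$, where $\mu>0$. Let $E$ be a plane through $0$ and let $c>g(0)$. Assume that $L=\{z\in E\cap B:g(z)\le c\}$ is compact, and let $\Gamma$ be a closed arc of its boundary in $E$.*

*For every $\eta>0$ there is $\delta>0$ with the following property. If $F$ is stacked on $L$ with base points within $\delta$ of $\Gamma$, then there are a $C^\infty$ function $G$ on $B$ with positive definite Hessian and a compact set $Z\subset B$ within $\eta$ of $\Gamma$ such that*

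*i) outside $Z$, $\nabla G$ is a positive multiple of $\nabla g$;*

*ii) on $Z$, both gradients are nonzero and their unit vectors differ by less than $\eta$;*

*iii) the orthogonal projection of $\nabla G(z_j)$ on $E$ is a positive multiple of $p_j$.*

*Proof.* Apply Lemma 3.2 to $S=\{z\in\bar B:g(z)\le c\}$. Let $\gamma>0$, and take $\delta\le\gamma$ so small that $g<c+\gamma$ at the base points. The set
$$K_j=\{z\in\bar B:\ \ell_j(z)\ge s,\ g(z)\le c+2\gamma\}$$
is compact and convex, contains $z_j$, and misses $S$. For $z,z'\in K_j$, evaluating $g$ at the midpoint gives $c<c+2\gamma-\mu|z-z'|^2/8$. Hence $Z=\bigcup_jK_j$ lies within $\gamma+4\sqrt{\gamma/\mu}$ of $\Gamma$.

Define successively, for $j=1,\dots,M$,
$$A_j(z)=c_j+m_j(\ell_j(z)-1)+|z-z_j|^2.$$
First choose $c_j>1+\max\{g(z_j),A_1(z_j),\dots,A_{j-1}(z_j)\}$. Then choose $m_j>0$ so large that $A_j<\min_{\bar B}g-1$ on $\bar B\cap\{\ell_j\le s\}$. Finally, take a smooth convex $\Phi$ with $\Phi(t)=t$ for $t\le c+\gamma$ and $\Phi(c+2\gamma)>1+\max_j\max_{\bar B}A_j$.

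Let $\Psi$ be the convolution of $\max\{t_0,\dots,t_M\}$ with an even smooth probability density supported in $[-\frac12,\frac12]^{M+1}$. Then $\Psi$ is smooth and convex, $\Psi\ge\max$, and its partial derivatives are nonnegative with sum $1$. Moreover $\Psi(t)=t_i$ when $t_i$ exceeds every other coordinate by at least $1$. It follows that
$$G=\Psi(\Phi\circ g,A_1,\dots,A_M)$$
is smooth and has positive definite Hessian.

Outside $Z$ we have $\Phi\circ g>A_j+1$ for all $j$. Thus $G=\Phi\circ g$ there, which gives i). Near $z_j$, the function $A_j$ exceeds all the other arguments by more than $1$. Thus $\nabla G(z_j)=m_j\nabla\ell_j$, which gives iii).

For $z\in Z$ we have $G(z)\ge g(z)>c$, while $G=g\le c$ on $S$. By convexity, both $q=\nabla G(z)$ and $q=\nabla g(z)$ satisfy $\langle q,w-z\rangle<0$ for all $w\in S$. The set $S$ has a unique supporting hyperplane at each point of the compact set $\Gamma$. By compactness, any two unit vectors with this property differ by less than $\eta$ once $z$ is close enough to $\Gamma$. Taking $\gamma$ small, independently of $F$, completes the proof. □

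## 4 Uniqueness and nonexistence of saddle formulations

### 4.1 Generic uniqueness

Let $\mathcal Q(X)$ be the set of continuous quasiconvex functions $h:X\to[0,\infty[$ with bounded sublevel sets. It is complete for the metric $\min\{1,\sup_X|h-g|\}$.

**Theorem 4.1.** *Let $X$ be a separable Banach space with $\dim X\ge2$. There is a dense $G_\delta$ subset of $\mathcal Q(X)$ each of whose elements $h$ has the following properties.*

*i) The function $h$ is semistrictly quasiconvex, so $h(y)-h(x)$ is a saddle formulation of its minimization.*

*ii) Every saddle formulation $f$ of this problem satisfies*
$$h(x)<h(y)\quad\Longrightarrow\quad f(x,y)>0>f(y,x).$$

*iii) If $f$ and $\hat f$ also satisfy $(H_3)$, then $f(x,y)$ has the sign of $h(y)-h(x)$ for all $x,y\in X$, with $f(x,y)=0$ when $h(x)=h(y)$.*

*Proof.* For $h\in\mathcal Q(X)$, let $\succ_h$ be the saturated relation on $X$ generated by the pairs $(a,y)$ such that $a\in\,]p,y[$ for some $p$ with $h(p)<h(a)$. For fixed $x,y$, the condition $x\succ_hy$ is open in $h$, because a derivation uses finitely many strict inequalities. Hence, for every open ball $B$ and every $y\in X$, the following sets are open:
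$$V(B)=\{h: h\text{ is not constant on }B\},$$
$$U(B,y)=\{h:\text{ some }x\in B\text{ satisfies }h(x)>h(y)\text{ or }x\succ_hy\}.$$

*Step 1: $V(B)$ is dense.* Suppose that $h=c$ on $B$, and let $\eta>0$. By separation there are $\ell\in X^*\setminus\{0\}$ and $s\in\mathbb R$ with $\ell>s$ on $B$ and $\ell\le s$ on the possibly empty set $\{h<c\}$. Let $\varphi$ be continuous, zero on $]-\infty,s]$, strictly increasing on $[s,\infty[$ and bounded by $c+\eta$. Require also that $\varphi\circ\ell>c$ at the centre of $B$. Then $\max\{h,\varphi\circ\ell\}$ belongs to $V(B)$ and is within $\eta$ of $h$.

*Step 2: $U(B,y)$ is dense.* It suffices to approximate a function $h\in V(B)$ with $h\le h(y)$ on $B$. Choose $o,b\in B$ and $c$ with $h(o)<c<h(b)$, and translate so that $o=0$. Let $S=\{h\le c\}$, let $E$ be a two-dimensional subspace containing $b$ and $y$, and let $L=S\cap E$.

The set $L$ is compact and convex, with $0$ in its interior relative to $E$, and $b,y\notin L$. Let $v$ and $w$ be the points where $[0,b]$ and $[0,y]$ meet its relative boundary. Then $v\in B$.

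Fix $\eta>0$. Apply Proposition 3.1 in a large disc $D\subset E$, to an arc from $v$ to $w$, with $y_0=y$ and $\varepsilon$ small. We obtain $x\in B$ and $F$ stacked on $L$ such that $x\succ_Fy$ and $h(z_j)<c+\eta$ for all $j$.

Take $\ell_j$ and $s$ from Lemma 3.2, and choose numbers
$$c+\eta<c_1<\dots<c_M<c_{M+1}=c+2\eta.$$
Let $\varphi_j$ be continuous, zero on $]-\infty,s]$ and strictly increasing on $[s,\infty[$, with $\varphi_j(1)=c_j$ and $\varphi_j<c_{j+1}$. Put
$$g=\max\{h,\varphi_1\circ\ell_1,\dots,\varphi_M\circ\ell_M\}\in\mathcal Q(X).$$
We have $g=h$ on $S$ and $h>c$ outside $S$. Therefore $h\le g\le h+2\eta$.

At $z_j$, the function $h$ and the terms of index $i<j$ are smaller than $c_j$, and the terms of index $i>j$ vanish. Hence $g=\varphi_j\circ\ell_j$ near $z_j$. If $y'\in D$ and $\langle p_j,y'-z_j\rangle>0$, it follows that $g(z_j-t(y'-z_j))<g(z_j)$ for small $t>0$. So every generator of $\succ_F$ is a generator of $\succ_g$. Consequently $x\succ_gy$ and $g\in U(B,y)$.

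*Step 3: the generic set.* Let $B$ run through a countable base of balls, and let $y$ run through a countable dense set $Y$. By Baire's theorem, the intersection of all the sets $V(B)$ and $U(B,y)$ is a dense $G_\delta$. Fix $h$ in it.

Suppose that $h(x)<h(y)=h(z)=c$ with $z\in\,]x,y[$. By continuity and quasiconvexity, $\{h\le c\}$ is a neighbourhood of $z$. On the other hand, the open convex set $\{h<c\}$ lies on one side of a closed hyperplane through $z$. Thus $h=c$ on some ball, which is excluded. This proves i).

*Step 4: proof of ii).* By Lemma 2.1 it is enough to show that the convex set $P(y)=\{x:x\succ_hy\}$ contains $\{h<h(y)\}$ for every $y$.

If $h(p)<h(y)$, fix $t<1$ close to $1$. For all $p'$ near $p$ we have $h((1-t)p'+ty)>h(p')$, so $(1-t)p'+ty\in P(y)$. Thus $P(y)$ has interior points unless $y$ is a minimizer. A convex set with interior points contains the interior of its closure. It therefore suffices to prove that $P(y)$ is dense in the open set $\{h<h(y)\}$.

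For $y\in Y$ this follows from the definition of $U(B,y)$. Now let $y$ be arbitrary, and let $x$ satisfy $\inf h<h(x)<h(y)$. Such points $x$ are dense in $\{h<h(y)\}$, since $h$ is constant on no ball. The points $(1-t)b+ty$, with $b\in\operatorname{int}P(x)$ and $0<t<1$, form an open set whose closure contains $y$. One of them, say $y'$, belongs to $Y$ and satisfies $h(y')>h(x)$. Then $b\succ_hx$ and $x\succ_hy'$, so $x\succ_hy$ by $(R_2)$.

*Step 5: proof of iii).* Let $h(x)=h(y)$ with $x\ne y$. Suppose first that this value is not the minimum. By i), both points are limits of points with smaller values. By ii), the lower semicontinuity of $f(x,\cdot)$ gives $f(x,y)\le0$, and the upper semicontinuity of $f(\cdot,y)$ gives $f(x,y)\ge0$.

Suppose now that $x$ and $y$ are minimizers. The minimizers form a set with empty interior, so $x$ and $y$ are limits of points with larger values. We show that such a pair cannot exist after one further generic restriction on $h$.

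For an open ball $B$ with closure $\bar B$ and a second ball $B'$ at positive distance from it, consider
$$W(B,B')=\{h:\ \inf_{B}h>\inf_Xh\ \text{ or }\ \inf_{B'}h>\inf_Xh\}.$$
This set is open. To see that it is dense, let $\inf_Bh=\inf_{B'}h=\inf_Xh=c$ and $\eta>0$. Choose $\ell\in X^*$ with $\sup_B\ell<s<s'<\inf_{B'}\ell$. Let $\psi$ be continuous and nondecreasing, equal to $c$ on $]-\infty,s]$ and to $c+\eta$ on $[s',\infty[$. Then $\max\{h,\psi\circ\ell\}$ belongs to $W(B,B')$ and is within $\eta$ of $h$.

We intersect the generic set of Step 3 with the countably many sets $W(B,B')$ coming from the base. The result is still a dense $G_\delta$, and its elements have at most one minimizer. This completes the proof. □

**Remark 4.1.** The conclusion fails for smooth strongly convex functions on $\mathbb R^n$. Let $h$ be such a function and let $h(x_0)=h(y_0)$ with $x_0\ne y_0$. Take a smooth skew-symmetric $\chi$, compactly supported away from the diagonal, with $\chi(x_0,y_0)<0$. For small $t>0$, the skew-symmetric bifunction
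$$f(x,y)=h(y)-h(x)+t\chi(x,y)$$
is convex in $y$, and $\nabla_yf(x,x)=\nabla h(x)$. So $EP(f,K)=\arg\min_Kh$ for every convex $K$, although ii) fails at some pairs near $(x_0,y_0)$. The assumption $\dim X\ge2$ is also needed: on a line, $h$ can be rescaled separately on the two sides of its minimizer.

### 4.2 Nonexistence without short cycles

Once comparisons are forced along arcs of level curves, a contradiction can be obtained by turning these curves into spirals. The pitch of the spirals may be so small that no short cycle appears.

**Theorem 4.2.** *Let $\Omega\subset\mathbb R^n$ be open and convex, let $h:\Omega\to\mathbb R$ be $C^\infty$ with positive definite Hessian, and let $\bar x\in\Omega$. Assume that $n\ge3$, or that $n=2$ and $\nabla h(\bar x)=0$. For every $k\ge2$ and $\varepsilon>0$ there is a $C^\infty$ map $T:\Omega\to\mathbb R^n$ such that*

*i) $|T-\nabla h|<\varepsilon$ on $\Omega$, and $T=\nabla h$ outside $B(\bar x,\varepsilon)$;*

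*ii) $\langle DT(z)d,d\rangle>0$ whenever $d\ne0$ and $\langle T(z),d\rangle=0$;*

*iii) $T$ has no cycle of length at most $k$;*

*iv) no asymmetric saturated relation on $\Omega$ contains all pairs $(x,y)$ with $\langle T(x),y-x\rangle>0$.*

*In particular, $T$ is strictly pseudomonotone and its variational inequality has no saddle formulation.*

*Proof.* The last assertion follows from iii), iv) and Lemma 2.1.

Assume $\bar x=0$ and $h(0)=0$, and let $E$ be a plane through $0$ orthogonal to $\nabla h(0)$. Write $B_r$ for the open ball of radius $r$ about $0$. Choose $r\in\,]0,\varepsilon[$ and $\mu>0$ such that $\bar B_{3r}\subset\Omega$ and $\nabla^2h\ge2\mu I$ on $\bar B_{3r}$. Put $D=E\cap B_r$ and $\beta=\min\{\varepsilon,\mu r/k^2\}$.

*Step 1: a spiral.* The function $h$ increases strictly along the rays of $E$ from $0$. Fix $c\in\,]0,\mu r^2/2[$, so that $\{z\in D:h(z)\le2c\}$ is compact. Let $\theta(z)$ be the polar angle of the orthogonal projection of $z$ on $E$. Let $\Sigma_1$ and $\Sigma_2$ be the halves of the closed curve $\{z\in D:h(z)=c\}$ on which $0\le\theta\le\pi$ and $\pi\le\theta\le2\pi$.

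Choose a smooth vector field $\omega$, compactly supported in $B_r$, that equals $\nabla\theta$ near this curve. Choose smooth functions $\theta_1,\theta_2$, compactly supported in $B_r$, that agree near $\Sigma_1$ and $\Sigma_2$ with the branches of $\theta$ and $\theta-\pi$ running from $0$ to $\pi$. For $\alpha>0$ put
$$T_0=\nabla h+\alpha\omega,\qquad h_i=h+\alpha\theta_i,\qquad L_i=\{z\in D:h_i(z)\le c\}.$$
Let $\Gamma_i$ be the part of the relative boundary of $L_i$ in the closed half-plane containing $\Sigma_i$. As $\alpha\to0$, $\Gamma_i$ tends to $\Sigma_i$. We may therefore fix $\alpha$ so small that:

- $\alpha\sup|\omega|<\beta/2$ and $\alpha\operatorname{Lip}(\omega)\le\mu/(2k)$;
- $\nabla^2h_i\ge\mu I$ on $\bar B_r$, $h_i(0)<c$, and $L_i$ is compact;
- near $\Gamma_i$, the function $\theta_i$ is the branch described above and $T_0=\nabla h_i\ne0$.

The arc $\Gamma_1$ runs from a point $v_1$ of the ray $\theta=0$ to a point $w_1$ of the ray $\theta=\pi$. The arc $\Gamma_2$ runs from a point $v_2$ of the latter ray to a point $w_2$ of the former. We have $h(v_i)=c$ and $h(w_i)=c-\alpha\pi$. Consequently
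$$v_2=t_1w_1,\qquad v_1=t_2w_2,\qquad t_1,t_2>1,\tag{6}$$
and the two arcs are disjoint. Choose $\rho>0$ such that their open $2\rho$-neighbourhoods $N_1,N_2$ are disjoint, have closures in $B_r$, and satisfy $T_0=\nabla h_i\ne0$ on $\bar N_i$.

*Step 2: definition of $T$.* Fix $\eta>0$ with $\eta<\beta/2$ and $2k\eta/\mu<\rho$. By (6), Proposition 3.1 applies to $(L_1,\Gamma_1)$ with $y_0=v_2$, and to $(L_2,\Gamma_2)$ with $y_0=v_1$. Using a common small tolerance, we obtain sequences $F_i$ stacked on $L_i$, with base points as close to $\Gamma_i$ as we wish, and points $a_1,a_2\in D$ such that
$$a_1\succ_{F_1}a_2,\qquad a_2\succ_{F_2}a_1.\tag{7}$$

Lemma 3.3, applied to $h_i$ and $F_i$, gives functions $G_i$. Define
$$T=|\nabla h_i|\,\frac{\nabla G_i}{|\nabla G_i|}\ \text{ on }N_i\ \ (i=1,2),\qquad T=T_0\ \text{ elsewhere}.$$
If the tolerance is small enough, then $|T-T_0|\le\eta$, and $T=T_0$ outside a compact set within distance $\rho$ of $\Gamma_1\cup\Gamma_2$. Thus $T$ is smooth and $\sup|T-\nabla h|<\beta$, which proves i).

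On $N_i$, the map $T$ is a smooth positive multiple of the gradient of a function with positive definite Hessian. Elsewhere $DT=DT_0$ has positive definite symmetric part. This proves ii).

At each base point $z_j$ of $F_1$ or $F_2$, the projection of $T(z_j)$ on $E$ is a positive multiple of $p_j$. A saturated relation containing all pairs with $\langle T(x),y-x\rangle>0$ therefore contains $\succ_{F_1}$ and $\succ_{F_2}$. By (7) it is not asymmetric. This proves iv).

*Step 3: absence of short cycles.* Suppose that $x_1,\dots,x_m$ is a cycle with $m\le k$. Put $\Delta_j=x_{j+1}-x_j$ and
$$b_j=h(x_{j+1})-h(x_j)-\langle\nabla h(x_j),\Delta_j\rangle\ge0.$$
Adding the inequalities of the cycle gives
$$0<\sum_jb_j\le\sum_j\langle T(x_j)-\nabla h(x_j),\Delta_j\rangle.\tag{8}$$
In particular, some vertex lies in $B_r$.

Suppose that another vertex lies outside $B_{2r}$. Let $\Delta_q$ be a longest step among those starting in $B_{2r}$. Then $|\Delta_q|\ge r/k$. Using the Hessian bound on the initial part of length $r/k$ of this step, and convexity on the rest, we get $b_q\ge\mu(r/k)|\Delta_q|$. But the right-hand side of (8) is smaller than $k\beta|\Delta_q|\le\mu(r/k)|\Delta_q|$, a contradiction.

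So the cycle lies in $B_{2r}$. With $\Lambda=\sum_j|\Delta_j|>0$, we have $\sum_jb_j\ge\mu\Lambda^2/k$. Since $\sum_j\Delta_j=0$, we also have
$$\alpha\sum_j\langle\omega(x_j),\Delta_j\rangle=\alpha\sum_j\langle\omega(x_j)-\omega(x_1),\Delta_j\rangle\le\frac{\mu}{2k}\Lambda^2.$$
Hence (8) yields
$$\frac\mu{2k}\Lambda^2\le\sum_j\langle T(x_j)-T_0(x_j),\Delta_j\rangle\le\eta\Lambda.$$
The first inequality shows that some vertex is within $\rho$ of one of the arcs $\Gamma_i$. The two together show that $\Lambda<\rho$. So the whole cycle lies in $N_i$, and $\langle\nabla G_i(x_j),\Delta_j\rangle\ge0$ for every $j$. By strict convexity, $G_i$ increases strictly at each nonzero step of the cycle, which is impossible. This proves iii). □

For $h=\frac12|\cdot|^2$ we obtain, for each $k\ge2$ and $n\ge2$, an example on $\mathbb R^n$ that equals the identity outside a small ball. Excluding cycles of *all* lengths is a different matter: it leads to quasiconvex potentials, see [7].

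We close with the consequence for demand theory. A relation $\succeq$, with strict part $\succ$, is *strictly convex* if $y\succeq x$, $y'\succeq x$ and $y\ne y'$ imply $z\succ x$ for all $z\in\,]y,y'[$. It *generates* a demand function $\xi$ if $\xi(p,w)\succeq y$ for all $y\in\mathbb R^n_+$ with $\langle p,y\rangle\le w$.

**Corollary 4.1.** *Let $n\ge3$ and $k\ge2$. There is a $C^\infty$ demand function $\xi:\mathbb R^n_{++}\times\,]0,\infty[\,\to\mathbb R^n_{++}$, homogeneous of degree zero and satisfying $\langle p,\xi(p,w)\rangle=w$, which has no revealed preference cycle of length at most $k$ and is generated by no complete strictly convex relation on $\mathbb R^n_+$.*

*Proof.* Apply Theorem 4.2 to $h(x)=-\sum_i\log x_i$ at $\bar x=(1,\dots,1)$, with $\varepsilon$ so small that $\bar B(\bar x,\varepsilon)\subset\mathbb R^n_{++}$ and all components of $T$ are negative. Put $\pi(x)=T(x)/\langle T(x),x\rangle\in\mathbb R^n_{++}$. Then
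$$\langle\pi(x),y\rangle\le1\iff\langle T(x),y-x\rangle\ge0.\tag{9}$$
The map $\pi$ is injective, because $T$ has no cycle of length two. If $D\pi(x)d=0$, differentiating $\langle\pi(x),x\rangle=1$ gives $\langle T(x),d\rangle=0$. Then $\langle DT(x)d,d\rangle=0$, so $d=0$ by ii). Outside a compact set, $\pi$ agrees with $x\mapsto(1/(nx_i))_i$, so it is a proper map of $\mathbb R^n_{++}$ into itself. Hence $\pi$ is a diffeomorphism of $\mathbb R^n_{++}$.

Set $\xi(p,w)=\pi^{-1}(p/w)$. By (9), the revealed preference cycles of $\xi$ are the cycles of $T$.

Suppose that a complete strictly convex relation $\succeq$ generates $\xi$. Its strict part is asymmetric and obeys $(R_1)$. It also obeys $(R_2)$: we may assume $y'\in\,]b,y[$, and then $y\succeq x$ and $b\succ x$ would give $y'\succ x$. Now let $\langle T(x),y-x\rangle>0$. By (9), $x$ is weakly preferred to every point of $[x,y]$. If also $y\succeq x$, the midpoint would be strictly preferred to $x$. Hence $x\succ y$. This contradicts iv). □
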